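# Near-tight bounds on the work of inexact modified Newton-type iteration methods for generalized absolute value equations with a positive definite coefficient matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact modified Newton-type (IMN) method of Yu, Chen and Han solves $Ax-B|x|=b$ through linear systems with matrix $A+\Omega$, each solved to a relative tolerance $\theta$. We study how much work this tolerance can save. Let $A$ be symmetric with $I\preceq A\preceq\kappa I$, let $\|B\|\le1-\delta$, and let $A+\Omega=\alpha^{-1}(A+\omega I)$ with $0<\alpha\le1$ and $\omega\ge0$. Only products with $A$ are counted, and the dimension is unrestricted. For $\kappa\ge4$, $\delta\le1/2$ and $\epsilon\le10^{-2}$, every implementation of IMN, even with randomization and unlimited memory, needs in the worst case
$$\sqrt{\frac{\kappa}{\delta}}\;\frac{\log(1/\epsilon)}{\theta+\sqrt\delta}$$
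products, up to logarithmic factors, to reduce the residual by the factor $\epsilon$. The bound is attained up to logarithmic factors if $\alpha\ge1/2$ and $\omega\le1$, which includes the inexact Picard method. It is also attained if $\theta\ge\sqrt\delta$ and $\omega\le\kappa$. In the first case, inexactness thus saves at most logarithmic factors below the threshold $\theta=\sqrt\delta$, and a factor $\theta/\sqrt\delta$ above it. For $\epsilon\le1/\kappa$, restarted conjugate gradients cannot realize this saving under any stopping rule.

**2020 Mathematics Subject Classification.** 65F10, 65H10, 68Q17, 90C30

**Keywords.** Generalized absolute value equations; Inexact modified Newton-type method; Inner tolerance; Matrix-vector complexity; Lower bound.

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equations (GAVE) ask for a vector $x$ with
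$$F(x):=Ax-B|x|-b=0.\tag{1.1}$$
They contain the linear complementarity problem; see the survey [7].

Two lines of research meet here. The first concerns iterations with a fixed linear part: the Picard method [4], the modified Newton-type method [3] and a Douglas–Rachford method [5]. Yu, Chen and Han [1,2] allowed the linear systems in these methods to be solved inexactly, under a relative residual test of the kind used in [6,19]. They proved linear convergence for small tolerances and reported large savings in CPU time. They did not bound the total work.

The second line concerns the number of matrix-vector products. One positive definite system needs order $\sqrt\kappa\log(1/\epsilon)$ products, both for deterministic algorithms [8] and for randomized ones [9, Theorem 1.3]. Accelerated methods for variational inequalities [12,13] lead to about $\sqrt{\kappa/\delta}\log(1/\epsilon)$ products with $A$ for the GAVE considered below. Neither result determines the cost of IMN. Its consecutive systems are closely related, so recycling [15] might make them cheap, and an implementation may choose its errors to make later systems easier. Analyses such as [14] tune the inner accuracy by optimizing an upper bound, which leaves these possibilities open.

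Our work is motivated by the positive definite case of [1, Theorem 3.3]. For the parameters stated in the abstract, we determine the worst-case cost as a function of $\theta$, up to logarithmic factors. For the inexact Picard method the answer is as follows.

| Requirement | Products with $A$, divided by $\log(1/\epsilon)$ |
|---|---|
| IMN with $\theta\le\sqrt\delta$ | $\sqrt\kappa/\delta$ |
| IMN with $\theta\ge\sqrt\delta$ | $\sqrt{\kappa/\delta}\,/\,\theta$ |
| any method that solves (1.1) | $\sqrt{\kappa/\delta}$ |

The last row is essentially known. To our knowledge, the dependence on $\theta$ and the threshold $\sqrt\delta$ are new. The lower bound comes from a GAVE whose absolute values route one slow signal to many independent linear systems. The upper bound comes from taking one long implicit step and filling in admissible iterates by repeated bisection.

Section 2 fixes the method and the cost model. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats restarted conjugate gradients (CG), and Section 6 concludes.

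**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_H^2=v^\top Hv$, $e_j$ is a coordinate vector and $\mathbf 1$ is the vector of ones. For an interval $I$, $|I|$ is its length. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

## 2 The IMN iteration method and its cost

**Algorithm 2.1** ([1]). *(The IMN iteration method)* Given $x^0$, $\theta$ and a positive semi-definite $\Omega$ with $A+\Omega$ invertible, find for $k=0,1,\dots$ a vector $x^{k+1}$ such that
$$\|(A+\Omega)(x^{k+1}-x^k)+F(x^k)\|\le\theta\|F(x^k)\|.\tag{2.1}$$

A common scaling of $A,B,b,\Omega$ does not change the method. We therefore consider the class
$$A=A^\top,\qquad I\preceq A\preceq\kappa I,\qquad\|B\|\le1-\delta,\tag{2.2}$$
and the parameter matrices given by
$$A+\Omega=\alpha^{-1}(A+\omega I),\qquad0<\alpha\le1,\quad\omega\ge0.\tag{2.3}$$
This family contains the three special cases in [1]: Picard ($\alpha=1$, $\omega=0$), the scalar shift ($\alpha=1$) and Douglas–Rachford ($\omega=0$). Unless stated otherwise,
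$$\kappa\ge4,\qquad0<\delta\le\tfrac12,\qquad0<\theta<1,\qquad0<\epsilon\le10^{-2},\qquad\ell:=\log(1/\epsilon).$$

**Definition 2.1.** An *implementation* of IMN is a possibly randomized algorithm that is given $B,b,x^0$ and the parameters, and that accesses $A$ only through products $v\mapsto Av$. On every instance of (2.2), in every dimension, it must return with probability at least $1/2$ vectors $x^1,\dots,x^K$ that satisfy (2.1) and $\|F(x^K)\|\le\epsilon\|F(x^0)\|$.

Let $\mathcal Q$ be the smallest worst-case number of products used by an implementation. Let $\mathcal Q_0$ be the same quantity when (2.1) is not required.

**Remark 2.1.** Arithmetic is exact, and all operations other than products with $A$ are free. The model covers warm starts, extrapolation, block methods, deflation, recycling, and any preconditioner built from products with $A$. It also covers every tolerance schedule bounded by $\theta$.

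**Remark 2.2.** For $\alpha=1$, the convergence condition of [1, Theorem 3.3] on the class (2.2) reads $\theta<\delta/(2\omega+\kappa+1-\delta)$. This lies far below $\sqrt\delta$.

## 3 Lower bounds

We begin with a tool for several right-hand sides. The case $T=1$ is essentially [9, Theorem 1.3]. The simulation of an adaptive algorithm by Krylov vectors under a random rotation follows the idea of [10]; see also [11].

**Lemma 3.1.** *Let $\kappa\ge4$, $0<\varepsilon\le1/36$ and $T\ge1$. Suppose that, for every symmetric $H$ of order at least $T$ with $I\preceq H\preceq\kappa I$, an algorithm uses at most $Q$ products with $H$ and returns, with probability at least $1/2$, vectors satisfying*
$$\|Hy_j-e_j\|_{H^{-1}}\le\varepsilon,\qquad j=1,\dots,T.$$
*Then $Q\ge\frac15T\sqrt\kappa\,\log\frac1{4\varepsilon}$.*

*Proof.* **The spectrum.** Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and
$$\lambda(\zeta)=(1-\rho\zeta)(1-\rho/\zeta)/(1-\rho)^2.$$
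This map sends the unit circle onto $[1,\kappa]$, and $\lambda(\rho)=0$. Let $\pi$ be the image under $\lambda$ of the Poisson measure for the point $\rho$. If $P$ is a polynomial of degree at most $k$, then $\log|\zeta^kP(\lambda(\zeta))|$ is subharmonic. On the circle, $\lambda=|1-\rho\zeta|^2/(1-\rho)^2$. Hence
$$\log|P(0)|-k\log\frac1\rho\le\int\log|P|\,d\pi,\qquad\int\log\lambda\,d\pi=2\log(1+\rho)\le\log4.\tag{3.1}$$

Let $\lambda_i$ and $\sigma_i/\lambda_i$ be the nodes and weights of the Gauss rule with $m=Q+T+1$ nodes for the measure $d\pi/\lambda$. Then $\sum_i\sigma_i=1$. For a large $n_0$, put
$$\hat H=\operatorname{diag}(\lambda_1I_{n_0},\dots,\lambda_mI_{n_0}),\qquad\hat e_j=(\sqrt{\sigma_1}e_j,\dots,\sqrt{\sigma_m}e_j).$$
Let $U$ be uniformly distributed among the orthogonal matrices with $U\hat e_j=e_j$ for $j\le T$. Take $H=U\hat HU^\top$.

**The simulation.** Let $v_1,\dots,v_Q$ be the queries, and treat the outputs $v_{Q+j}=y_j$ as further queries. We reveal $U$ on growing subspaces $K_i$, starting from $K_0=\operatorname{span}\{\hat e_j\}$. Given what has been revealed, $U$ is uniform among its orthogonal extensions.

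Write $v_i$ as a vector of $UK_{i-1}$ plus a multiple of a unit vector $v\perp UK_{i-1}$. Then $U^\top v$ is uniform on the unit sphere of $K_{i-1}^\perp$. It can therefore be generated as the normalized projection of a fresh standard Gaussian vector $g_i$, so that $U^\top v_i\in K_{i-1}+\mathbb Rg_i$. Now reveal $U$ on
$$K_i=K_{i-1}+\mathbb Rg_i+\mathbb R\hat HU^\top v_i.$$
This determines $Hv_i$.

For $p\in\mathbb R[\lambda]^T$, write $[p]=\sum_jp_j(\hat H)\hat e_j$. Let $G$ be the span of all vectors $\hat H^kg_i$, and let $\mathcal V_0$ be the constant vectors in $\mathbb R[\lambda]^T$. By induction, there are $p^{(i)}\in\mathcal V_{i-1}$ with
$$U^\top v_i\in[p^{(i)}]+G,\qquad K_i\subset[\mathcal V_i]+G,\qquad\text{where }\mathcal V_i=\mathcal V_{i-1}+\mathbb R\lambda p^{(i)}.$$

The determinant of any $T$ elements of $\mathcal V_i$ has degree at most $i$. Indeed, expand by multilinearity. Terms containing $\lambda p^{(i)}$ twice vanish, and every other term is a determinant from $\mathcal V_{i-1}$ times a polynomial of degree at most one.

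Consequently the matrix $R(\lambda)$ with columns $R_j=e_j-\lambda p^{(Q+j)}$ satisfies $R(0)=I$ and $\deg\det R\le Q+T$.

**The estimate.** The $i$th block of $[R_j]$ is $\sqrt{\sigma_i}R_j(\lambda_i)\in\mathbb R^T\subset\mathbb R^{n_0}$. The $i$th blocks of the vectors in $G$ lie in the span of $Q+T$ independent Gaussian vectors of $\mathbb R^{n_0}$. For large $n_0$, with probability greater than $1/2$, all $m$ of these spans make an angle of at least $30^\circ$ with $\mathbb R^T$.

This event meets the event that the algorithm succeeds. On the intersection,
$$\varepsilon^2\ge\frac14\sum_i\frac{\sigma_i}{\lambda_i}\|R_j(\lambda_i)\|^2=\frac14\int\frac{\|R_j\|^2}{\lambda}\,d\pi.$$
Jensen's inequality and (3.1) give $\int\log\|R_j\|\,d\pi\le\log(4\varepsilon)$. Hadamard's inequality and (3.1), applied to $\det R$, then give
$$(Q+T)\log\frac1\rho\ge T\log\frac1{4\varepsilon}.$$
Finally, $\log(1/\rho)\le2\log3/\sqrt\kappa\le\frac12\log\frac1{4\varepsilon}$ and $4\log3<5$. The assertion follows. ∎

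**Lemma 3.2.** $\mathcal Q\ge\mathcal Q_0\gtrsim\sqrt{\kappa/\delta}\;\ell$.

*Proof.* Let $I\preceq H\preceq\kappa'I$ with $\kappa'=1+(\kappa-1)/\delta$. Take
$$A=(1-\delta)I+\delta H,\qquad B=(1-\delta)I,\qquad x^0=2\cdot\mathbf 1,\qquad b=\delta(Hx^0+e_1).$$
Forming $b$ costs one product. For $x\ge0$ we have $F(x)=\delta(H(x-x^0)-e_1)$, so the solution is $x^*=x^0+H^{-1}e_1\ge\mathbf 1$.

Since $\|F(x)\|\ge\delta\|x-x^*\|$, every $x$ with $\|F(x)\|\le\epsilon\delta$ is positive. It therefore satisfies $\|H(x-x^0)-e_1\|\le\epsilon$. Lemma 3.1 gives $\mathcal Q_0+1\ge\frac15\sqrt{\kappa'}\log\frac1{4\epsilon}$, and the right-hand side exceeds $3/2$. ∎

We now construct the hard GAVE. Put
$$d=\lceil\log_2(\ell/\delta)\rceil,\qquad\nu=\frac1{4(d+1)},\qquad\eta=\theta+\sqrt{(d+2)\delta},$$
and assume for the construction that
$$\eta\le10^{-4}\nu.\tag{3.2}$$
Define
$$p=1-2\nu,\qquad\chi=\frac{8\eta\delta}\nu,\qquad\gamma=\frac{432\chi}{\sqrt\delta},\qquad\beta=1-\gamma,\qquad T=\Big\lfloor\frac\ell{2\gamma}\Big\rfloor.$$
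Then $p^{d+1}\ge\frac12$, $p\le1-\delta$, $\chi\le\delta$ and $8\delta\le\gamma\le\frac12$. Also $\ell/(4\gamma)\le T\le2^d$ and $\beta^T\ge\epsilon$.

**Example 3.1.** Take the intervals $I_j=[\beta^j,\beta^{j-1}]$, $1\le j\le2^d$, as the leaves of a complete binary tree of depth $d$. Each inner node is the union of its two adjacent children. For a node $I=[a,a+|I|]$, put
$$c_I(t)=\min\{\max\{t-a,0\},|I|\}.$$
Let $m_I$ be the length of the left child of $I$, or $|I|/2$ if $I$ is a leaf. The two children satisfy
$$c_{\rm left}=\tfrac12\big(|c_I|-|c_I-m_I|+m_I\big),\qquad c_{\rm right}=\tfrac12\big(|c_I|+|c_I-m_I|-m_I\big).\tag{3.3}$$
For a leaf, $m_I-|c_I(t)-m_I|=\operatorname{dist}(t,\mathbb R\setminus I)$. Splitting a signal into its positive and negative parts without loss of norm is also the idea behind the activation function of [16].

The unknown is $x=(t,x_0,\dots,x_d,y)$. Here $t$ is a scalar, and $x_i$ has two entries for each node of depth $i$. With $H$ as in Lemma 3.1, the equations are
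$$t=(1-2\delta)|t|,\qquad x_0=B_0|t|+b_0,\qquad x_i=B_i|x_{i-1}|+b_i\ \ (1\le i\le d),\qquad Hy=B_{d+1}|x_d|+b_{d+1}.$$
The blocks are as follows.

- $B_0=\sqrt{\delta/2}\,(1,1)^\top$.
- For $1\le i\le d$, $B_i$ sends the pair $(a_1,a_2)$ of a node to the four entries $\frac p2(a_1-a_2,\,a_1-a_2,\,a_1+a_2,\,a_1+a_2)$ of its children.
- $B_{d+1}$ sends the pair of the leaf $I_j$ to $-pa_2e_j$ if $j\le T$, and to zero otherwise.

For all real $t$, define $\xi_0(t)=B_0|t|+b_0$ and $\xi_i(t)=B_i|\xi_{i-1}(t)|+b_i$. By (3.3), the constant vectors $b_i$ can be chosen so that, for $t\in[\beta^{2^d},1]$,
$$\xi_i(t)=p^i\sqrt{\delta/2}\,\big(c_I(t),\,c_I(t)-m_I\big)_{I\text{ of depth }i}\qquad(i\le d),$$
$$\xi_{d+1}(t)=p^{d+1}\sqrt{\delta/2}\,\sum_{j\le T}\operatorname{dist}(t,\mathbb R\setminus I_j)\,e_j.\tag{3.4}$$
The starting point is $x^0=(1,\xi_0(1),\dots,\xi_d(1),0)$.

Here $A=\operatorname{diag}(I,H)$, and $B,b,x^0$ do not depend on the entries of $H$. Different block columns of $B$ occupy disjoint rows. The first has squared norm $(1-2\delta)^2+\delta\le(1-\delta)^2$, and the others have norm at most $p$. Hence (2.2) holds. Each $\xi_i$ is $\sqrt\delta$-Lipschitz, so $\xi=(\xi_0,\dots,\xi_{d+1})$ is $\sqrt{(d+2)\delta}$-Lipschitz.

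The next lemma shows that no admissible choice of errors can leave the curve $\xi$ or skip a part of it.

**Lemma 3.3.** *Assume (2.3) and (3.2). Every sequence satisfying (2.1) in Example 3.1 has, for all $k$,*
$$t^k>0,\qquad|t^{k+1}-t^k|\le4\delta t^k,\qquad\|Hy^k-\xi_{d+1}(t^k)\|_{H^{-1}}\le\chi t^k.$$

*Proof.* Put
$$z=\big(x_0-\xi_0(t),\dots,x_d-\xi_d(t),\,Hy-\xi_{d+1}(t)\big).$$
For $t>0$ we have $F(x)=(2\delta t,\,z-\Delta)$, where $\Delta_0=0$ and $\Delta_i=B_i(|x_{i-1}|-|\xi_{i-1}(t)|)$. Thus $\|\Delta\|\le p\|z\|$.

Let $\alpha_0=\alpha/(1+\omega)$, and let $N$ be the restriction of $A(A+\Omega)^{-1}$ to the coordinates other than $t$. Its eigenvalues lie in $[\alpha_0,1]$. Put $V=\alpha_0z^\top N^{-1}z$. For $\lambda\ge1$ we have $\lambda^{-1}\le\frac{\lambda+\omega}{(1+\omega)\lambda}\le1$. Therefore
$$\max\big\{\alpha_0\|z\|^2,\ \|Hy-\xi_{d+1}(t)\|_{H^{-1}}^2\big\}\le V\le\|z\|^2.\tag{3.5}$$

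We prove by induction that $t>0$ and $V\le\chi^2t^2$. Initially $t=1$ and $z=0$. Denote the next iterate by a superscript $+$, and let $r=(r_t,r_z)$ be the vector inside the norm on the left of (2.1). Then $\|r\|\le2\theta(\delta t+\|z\|)$ and $t^+-t=\alpha_0(r_t-2\delta t)$. By (3.5), $\alpha_0\|z\|\le\chi t$. Hence
$$|t^+-t|\le\alpha_0(3\delta t+2\theta\|z\|)\le4\delta t.\tag{3.6}$$
In particular $t^+>0$.

For the other coordinates,
$$z^+=(I-N)z+Nf,\qquad f=\Delta+r_z-N^{-1}\big(\xi(t^+)-\xi(t)\big).$$
The Lipschitz bound for $\xi$ and (3.2) give
$$\|f\|\le p\|z\|+\|r\|+\sqrt{(d+2)\delta}\,(2\delta t+\|r\|)\le(p+4\theta)\|z\|+4\eta\delta t\le(1-\nu)\|z\|+\nu\frac{\chi t}2.$$
By convexity of the square in an eigenbasis of $N$,
$$V^+\le V-\alpha_0\|z\|^2+\alpha_0\|f\|^2\le V-\alpha_0\nu\|z\|^2+\tfrac14\alpha_0\nu\chi^2t^2.$$
Using $V\le\|z\|^2$ and $V\le\chi^2t^2$, we obtain
$$V^+\le\chi^2t^2-\tfrac14\alpha_0\nu\big(\chi^2t^2+2\|z\|^2\big).$$

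On the other hand, (3.6) and the inequalities $6\delta\le\nu/8$ and $4\theta\chi\le\nu/4$ give
$$\chi^2(t^+)^2\ge\chi^2t^2-\alpha_0\chi^2\big(6\delta t^2+4\theta t\|z\|\big)\ge\chi^2t^2-\tfrac14\alpha_0\nu\big(\chi^2t^2+\|z\|^2\big).$$
Thus $V^+\le\chi^2(t^+)^2$. The lemma follows from (3.5) and (3.6). ∎

**Theorem 3.1.** *For all $\alpha,\omega$ in (2.3), with $d=\lceil\log_2(\ell/\delta)\rceil$,*
$$\mathcal Q\gtrsim\sqrt{\frac\kappa\delta}\;\ell\,\max\Big\{1,\ \frac1{d\,(\theta+\sqrt{d\delta})}\Big\}.$$

*Proof.* If (3.2) fails, the maximum is $O(1)$ and Lemma 3.2 applies. Otherwise, run an implementation on Example 3.1. Each product with $A$ costs one product with $H$.

Suppose the run succeeds. Since $\|F(x^0)\|=2\delta$ and $\|F(x^K)\|\ge2\delta t^K$, we have $t^K\le\epsilon\le\beta^T$.

Fix $j\le T$. Let $\bar t$ be the upper end of the middle half of $I_j$, and let $k$ be the first index with $t^k\le\bar t$. By Lemma 3.3 and $\gamma\ge8\delta$,
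$$t^k\ge(1-4\delta)\bar t\ge\bar t-|I_j|/2.$$
So $t^k$ lies in that middle half. By (3.4), $\xi_{d+1}(t^k)=h_je_j$ with
$$h_j\ge\tfrac12\sqrt{\delta/2}\cdot\frac{\gamma t^k}4\ge36\chi t^k.$$
The index $k$ and the number $h_j$ can be read from the output. By Lemma 3.3, the vector $y_j=y^k/h_j$ satisfies $\|Hy_j-e_j\|_{H^{-1}}\le1/36$.

Lemma 3.1 now gives
$$\mathcal Q\gtrsim T\sqrt\kappa\gtrsim\frac{\nu\ell\sqrt\kappa}{\eta\sqrt\delta}.$$
Together with Lemma 3.2, this proves the theorem. ∎

## 4 Upper bounds

We first give a solver that ignores (2.1). It is a strongly monotone form of the accelerated schemes of [12,13], and the proof is included for completeness.

**Lemma 4.1.** *Let (2.2) hold with any $\kappa\ge1$ and $0<\delta\le1$, and let $0<\varepsilon<1$. From any starting point, the residual of (1.1) can be reduced by the factor $\varepsilon$ with $O\big(\sqrt{\kappa/\delta}\,\log\frac{2\kappa}{\delta\varepsilon}\big)$ products.*

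*Proof.* Let $a=\sqrt{\delta/\kappa}$, $P=A-I$ and $G(v)=v-B|v|-b$. The map $G$ is strongly monotone with modulus $\delta$. Start with $x=v=x^0$ and repeat
$$y=(1-a)x+av,\qquad Py+G(v^+)+\kappa a(v^+-v)=0,\qquad x^+=(1-a)x+av^+.$$
The middle equation has a unique solution $v^+$. Once $Py$ is known, it does not involve $A$.

Translate the solution of (1.1) to the origin, and put $f(x)=\frac12x^\top Px$. Convexity and smoothness of $f$ give
$$f(x^+)\le(1-a)f(x)+a\langle Py,v^+\rangle+\tfrac\delta2\|v^+-v\|^2.$$
The middle equation and strong monotonicity give
$$a\langle Py,v^+\rangle\le-a\delta\|v^+\|^2-\tfrac\delta2\big(\|v^+\|^2-\|v\|^2+\|v^+-v\|^2\big).$$
Adding these shows that $f(x)+\frac\delta2(1+2a)\|v\|^2$ shrinks by at least the factor $1/(1+a)$ in each step. Initially it is at most $2\kappa\|x^0\|^2$. Since $\delta\|v\|\le\|F(v)\|\le2\kappa\|v\|$, the claim follows. ∎

For the rest of this section, put
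$$M=A+\omega I,\qquad\hat\kappa=\frac{\kappa+\omega}{1+\omega},\qquad\hat\delta=\frac\delta{1+\omega},\qquad\Lambda=\log\frac{\kappa+\omega}{\delta\theta}.$$
For two points $x,x'$, write $\Delta u=M(x-x')$, $\Delta F=F(x)-F(x')$ and $D(x,x')=\langle\Delta u,\Delta F\rangle$. By (2.2),
$$\|\Delta u-\Delta F\|\le(1-\hat\delta)\|\Delta u\|.\tag{4.1}$$
Consequently,
$$\|\Delta F\|\le2\|\Delta u\|,\qquad D\ge\hat\delta\|\Delta u\|^2,\qquad D\ge\tfrac12\|\Delta F\|^2.\tag{4.2}$$

For $s\ge0$, consider the resolvent equation in the sense of Minty [17],
$$Mw+sF(w)=a.\tag{4.3}$$
After division by $1+s+\omega$, it is a GAVE of the form (2.2) whose ratio $\kappa/\delta$ is at most $\hat\kappa(1+s)$. By Lemma 4.1, its residual can be reduced by the factor $\varepsilon$ with
$$O\Big(\sqrt{\hat\kappa(1+s)}\,\log\frac{2\hat\kappa(1+s)}\varepsilon\Big)\tag{4.4}$$
products.

Fix the constants
$$J=\lceil\log_2(1/\hat\delta)\rceil,\qquad\eta=\frac\theta{30J},\qquad\varrho=\frac{\eta^4}8.$$
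Below, "solve" means solve to a residual of norm at most $\varrho$.

**Algorithm 4.1.** *(One stage from the current iterate $x$)* Scale $x$ and $b$ so that $\|F(x)\|=1$, and undo the scaling at the end.

1. *Long step.* By bisection over $s=j\eta^2/4$ with $0\le j\le\lceil16/\hat\delta\rceil$, find $S$ and a solution $x'$ of $Mx'+SF(x')=Mx$ such that $g=F(x')$ satisfies $1-2\eta^2\le\|g\|\le1-\eta^2$.

2. *Refinement.* Regard $[x,x']$ as a segment of duration $S$. Whenever a segment $[x_1,x_2]$ has $D=D(x_1,x_2)>\eta^2$, put $s=D/\eta^2$ and solve
$$Mw+sF(w)=\tfrac12\sum_{i=1,2}\big(Mx_i+sF(x_i)\big).$$
Replace the segment by $[x_1,w]$ and $[w,x_2]$, each of half its duration. The final segments, each traversed at constant speed, form a path $X(t)$, $0\le t\le S$.

3. *Sampling.* Solve $Mp=g$, and put $X(t)=x'-(t-S)p$ for $t>S$. Output $X(k\alpha)$ for $1\le k\le\lceil S/\alpha\rceil$.

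**Lemma 4.2.** *Algorithm 4.1 is well defined, and its output satisfies (2.1). It reduces $\|F\|$ by at least the factor $1-\eta^2/2$, using $O\big(J\Lambda\sqrt{\hat\kappa(1+\eta^2/\hat\delta)}\big)$ products.*

*Proof.* **Step 1.** Let $x(s)$ be the exact solution of (4.3) with $a=Mx$, and let $r(s)=\|F(x(s))\|$. By (4.2),
$$\hat\delta s^2r^2\le D(x,x(s))\le s(r-r^2),$$
so $r(s)\le1/(1+\hat\delta s)$.

Subtracting the equations for $s$ and $s'$ gives $\Delta u+s\Delta F=(s'-s)F(x(s'))$. Taking the inner product with $\Delta u$ yields $\|\Delta u\|\le|s-s'|$, and hence $|r(s)-r(s')|\le2|s-s'|$. In the same way, a residual of norm $\varrho$ changes $r$ by at most $2\varrho$.

The computed value of $r$ is $1$ at $j=0$, and it is at most $1-\eta^2$ at the last grid point. Bisection finds, in $O(J)$ solves, neighbouring grid points at which it passes from above $1-\eta^2$ to at most $1-\eta^2$. The second of them has the required property, and
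$$\eta^2/4\le S\le5\eta^2/\hat\delta.$$

Define the *velocity* of a segment $[x_1,x_2]$ as $M(x_1-x_2)$ divided by its duration. The velocity of $[x,x']$ is within $\varrho/S\le\eta^2/2$ of $g$. Therefore
$$0\le\frac{D(x,x')}S\le\langle F(x)-g,g\rangle+\eta^2\le3\eta^2-\tfrac12\|F(x)-g\|^2.$$
It follows that $D(x,x')\le3\eta^2S$ and $\|F(x)-g\|\le3\eta$.

**Step 2.** For one subdivision, put
$$\xi=Mw-\tfrac12(Mx_1+Mx_2),\qquad\phi=F(w)-\tfrac12\big(F(x_1)+F(x_2)\big).$$
Then $\|\xi+s\phi\|\le\varrho$ and $s>1$. Direct expansion gives
$$D(x_1,w)+D(w,x_2)=\tfrac12D+2\langle\xi,\phi\rangle.\tag{4.5}$$
The left side is nonnegative, so $\langle\xi,\phi\rangle\ge-D/4$. Hence
$$\|\xi\|^2+s^2\|\phi\|^2\le\varrho^2+\tfrac12sD\le s^2\eta^2.\tag{4.6}$$
Also $2\langle\xi,\phi\rangle\le\varrho^2$, so the left side of (4.5) is at most $\frac12D(1+2\varrho^2/\eta^2)$.

Segments of depth $i$ have duration $S_i=2^{-i}S$. Since $(1+2\varrho^2/\eta^2)^J\le4/3$,
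$$\sum_{\text{depth }i}D\le4\eta^2S_i\qquad(i\le J).\tag{4.7}$$
As $S_J\le5\eta^2\le1/4$, no segment of depth $J$ is subdivided.

By (4.6) and (4.7), a subdivision at depth $i$ has $\|\phi\|\le\eta$ and $\|\xi\|\le4\eta S_i$. It changes the velocity by $2\|\xi\|/S_i\le8\eta$. Thus every velocity is within $(8J+1)\eta$ of $g$, and at every vertex $F$ is within $(J+3)\eta$ of $g$.

Let $w=(1-\lambda)x_1+\lambda x_2$, $0<\lambda<1$, lie on a final segment. Then
$$\frac{D(x_1,w)}\lambda+\frac{D(w,x_2)}{1-\lambda}=D(x_1,x_2)\le\eta^2.$$
By (4.2), $\|F(w)-F(x_1)\|\le\sqrt2\,\eta$. Therefore
$$\|F(X(t))-g\|\le(J+5)\eta\qquad(0\le t\le S).$$

**Step 3.** Let $x^k=X(k\alpha)$ and $K=\lceil S/\alpha\rceil$. The velocity $Mp$ of the appended piece is within $\varrho$ of $g$. For $k<K$ we have $k\alpha<S$, and $(A+\Omega)(x^k-x^{k+1})$ is an average of velocities. The left side of (2.1) is therefore at most
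$$(9J+6)\eta\le\theta/2.$$
Since $\|F(x^k)\|\ge1-2\eta^2-(J+5)\eta\ge1/2$, condition (2.1) holds.

With $\sigma=K\alpha-S\in[0,1)$, inequality (4.1) gives
$$\|F(x^K)\|\le\|g-\sigma Mp\|+\sigma\|Mp\|\le\|g\|+2\varrho\le1-\eta^2/2.$$

**Cost.** Start the solves of the three steps from $x$, $x_1$ and $0$, respectively. By (4.2) and (4.7), all values of $s$ and all initial residuals are bounded by a fixed power of $2/\hat\delta$. The logarithm in (4.4) is therefore $O(\Lambda)$.

Steps 1 and 3 use $O(J)$ solves, each with $s\le5\eta^2/\hat\delta$. In Step 2 there are at most $2^i$ subdivisions at depth $i$. By (4.7) and the Cauchy–Schwarz inequality,
$$\sum_{\text{depth }i}\sqrt{1+s}\le\sqrt2\sum_{\text{depth }i}\sqrt s\le\sqrt2\,\sqrt{2^i\cdot4S_i}=\sqrt{8S}.$$
Summing over the $J$ depths proves the bound. ∎

**Theorem 4.1.** *For all $\alpha,\omega$ in (2.3),*
$$\mathcal Q\lesssim\Lambda\,\frac{\sqrt{(\kappa+\omega)(1+\omega)}}{\alpha\delta}\;\ell.\tag{4.8}$$
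*If $\theta^2\ge\delta/(1+\omega)$, then also*
$$\mathcal Q\lesssim\Lambda^4\sqrt{\frac{\kappa+\omega}\delta}\;\frac\ell\theta.\tag{4.9}$$
*Both bounds are achieved by deterministic implementations.*

*Proof.* For (4.8), solve each linear system to the relative tolerance $\theta'=\min\{\theta,\hat\delta/4\}$. By (4.4) with $s=0$, this costs $O(\Lambda\sqrt{\hat\kappa})$ products. By (4.1), each step multiplies $\|F\|$ by at most
$$1-\alpha+\alpha\theta'+\alpha(1-\hat\delta)(1+\theta')\le1-\alpha\hat\delta/2.$$
So $O(\ell/(\alpha\hat\delta))$ steps suffice.

For (4.9), run $\lceil2\ell/\eta^2\rceil=O(J^2\ell/\theta^2)$ stages of Algorithm 4.1. Since $\theta^2\ge\hat\delta$, each costs $O\big(J\Lambda\theta\sqrt{\hat\kappa/\hat\delta}\big)$ products. Finally, $J=O(\Lambda)$ and $\hat\kappa/\hat\delta=(\kappa+\omega)/\delta$. ∎

Combining Theorems 3.1 and 4.1 gives the main result.

**Corollary 4.1.** *Put*
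$$\mathcal W=\sqrt{\frac\kappa\delta}\;\frac{\ell}{\theta+\sqrt\delta}.$$
*For all $\alpha,\omega$ in (2.3), $\mathcal Q\gtrsim\mathcal W/\log^{3/2}(\ell/\delta)$. Moreover, $\mathcal Q\lesssim\mathcal W\log^4\frac\kappa{\delta\theta}$ in each of the following cases:*

1. *$\alpha\ge1/2$ and $\omega\le1$, for every $\theta$;*
2. *$\theta\ge\sqrt\delta$ and $\omega\le\kappa$, for every $\alpha$.*

**Remark 4.1.** By Lemmas 3.2 and 4.1, $\mathcal Q_0$ has order $\sqrt{\kappa/\delta}\,\ell$, up to a logarithm. In the two cases above, the test (2.1) therefore costs a factor $1/(\theta+\sqrt\delta)$, up to logarithms. In the range of Remark 2.2, every implementation of IMN loses a factor of about $\delta^{-1/2}$ against the method of Lemma 4.1.

**Remark 4.2.** Algorithm 4.1 shows that Theorem 3.1 is sharp. It is not proposed as a practical solver, because its subproblems are themselves GAVE and its operations with $B$ are not counted.

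## 5 Restarted conjugate gradients

The experiments in [1] use CG for positive definite inner systems. We show that CG started from the current iterate does not obtain the saving in (4.9), whatever the tolerances and shifts.

**Theorem 5.1.** *Assume in addition that $\epsilon\le1/\kappa$. There is an instance of (2.2) with $B=(1-\delta)I$ and the following property. Let each $x^{k+1}-x^k$ be obtained by any number of CG steps, started from zero, on*
$$\alpha_k^{-1}(A+\omega_kI)\,s=-F(x^k),$$
*where $0<\alpha_k\le1$ and $\omega_k\ge0$ are arbitrary. If $\|F(x^K)\|\le\epsilon\|F(x^0)\|$, then the total number $Q$ of CG steps satisfies*
$$Q\ge\frac{\sqrt\kappa\;\ell}{32\,\delta}.$$

*Proof.* Let $q=1-\delta$ and $m>\sqrt\kappa\,\ell/\delta$. Let $\lambda_1,\dots,\lambda_m$ be the zeros of the Chebyshev polynomial of degree $m$ for $[1,\kappa]$. Put
$$A=\operatorname{diag}(1,\lambda_1,\dots,\lambda_m),\qquad E=A-qI,\qquad f=\big(2^{-1/2},(2m)^{-1/2},\dots,(2m)^{-1/2}\big)^\top,$$
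$$x^*=(2/\delta)\mathbf 1,\qquad b=Ex^*,\qquad x^0=x^*+E^{-1}f.$$

On the positive orthant, $F(x)=E(x-x^*)$. A CG iterate $s$ for the matrix $M_k=\alpha_k^{-1}(A+\omega_kI)\succeq E$ satisfies $F(x^k)^\top s=-s^\top M_ks$. So $\|x^k-x^*\|_E$ does not increase. By induction, $\|x^k-x^*\|\le1/\delta$ and all iterates are positive.

Write the $k$th correction as $-\varphi_k(A)F(x^k)$. Then $F(x^{k+1})=g_k(A)F(x^k)$, where
$$g_k(\lambda)=1-(\lambda-q)\varphi_k(\lambda)$$
has degree at most the number of CG steps used. The zeros of the CG residual polynomial are Ritz values of $M_k$, so they are at least $\lambda_{\min}(M_k)\ge1$. This gives $0\le\varphi_k(1)\le1$. Hence
$$g_k(q)=1,\qquad q\le g_k(1)\le1.$$

Let $P=\prod_kg_k$, and assume $Q<m$, since otherwise there is nothing to prove. From $\|P(A)f\|\le\epsilon$ we get $P(1)\le\sqrt2\,\epsilon$. Discrete orthogonality of the Chebyshev polynomials also gives
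$$\max_{[1,\kappa]}|P|^2\le2(2Q+1)\epsilon^2\le6Q/\kappa^2.$$

Bernstein's lemma [18] bounds $|P|$ by $e^{QG}\max_{[1,\kappa]}|P|$, where $G$ is the Green function of the complement of $[1,\kappa]$. Here
$$1+\frac{G^2}2\le\cosh G=\frac{|\lambda-1|+|\lambda-\kappa|}{\kappa-1}\le1+\frac{2|\lambda-1|}{\kappa-1}.$$
Consequently, for all complex $\lambda$,
$$\log|P(\lambda)|\le\frac Q{\sqrt\kappa}+2Q\sqrt{\frac{|\lambda-1|}{\kappa-1}}.$$

Let $n(R)$ count the zeros of $P$ in $|\lambda-q|\le R$. Since $P(q)=1$, Jensen's formula on the circle of radius $eR$ gives $n(R)\le6Q\sqrt{R/\kappa}$ for $R\ge1$. Therefore
$$\sum_{P(\rho)=0}\min\Big\{1,\frac1{|\rho-q|}\Big\}=\int_1^\infty\frac{n(R)}{R^2}\,dR\le\frac{12Q}{\sqrt\kappa}.\tag{5.1}$$

For each $k$,
$$\log\frac1{g_k(1)}=\sum_{g_k(\rho)=0}\log\frac{|\rho-q|}{|\rho-1|}\le2\delta\sum_{g_k(\rho)=0}\min\Big\{1,\frac1{|\rho-q|}\Big\}.$$
Indeed, if some zero has $|\rho-q|\le1$, this follows from $\log(1/q)\le2\delta$. Otherwise it holds term by term. Summing over $k$ and using (5.1) gives
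$$\tfrac34\ell\le\log\frac1{\sqrt2\,\epsilon}\le\frac{24\,\delta Q}{\sqrt\kappa},$$
which is the assertion. ∎

## 6 Conclusions

For the class (2.2) and the parameters in Corollary 4.1, the worst-case number of products with $A$ needed by IMN is $\sqrt{\kappa/\delta}\,\log(1/\epsilon)/(\theta+\sqrt\delta)$, up to logarithmic factors. Within the tolerance range of [1, Theorem 3.3], no inner solver improves on $\sqrt\kappa\log(1/\epsilon)/\delta$ by more than logarithmic factors. Larger savings begin at $\theta\approx\sqrt\delta$, and for $\epsilon\le1/\kappa$ they are not available to restarted CG.

Three questions remain open:

- Example 3.1 uses a nonsymmetric singular $B$, so Theorem 3.1 is not proved for the subclass in which $B$ is a multiple of $I$.
- Our bounds need not match outside the two cases of Corollary 4.1.
- Matrices $\Omega$ outside the family (2.3) are not covered.
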